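\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\ula}{\underline{\lambda}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ed}{\mathrm{E}}
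\newcommand{\dep}{\mathrm{dep}}
\newcommand{\bln}{\mathop{\overline{\ln}}}
\newcommand{\Lle}{\cL_{\inf}^{\leq}}
\newcommand{\Lge}{\cL_{\inf}^{\geq}}
\newcommand{\Llt}{\cL_{\inf}^{<}}

\title{On the Attainability of the $\cL_{\inf}$ Exponents\\ in Fixed-Budget Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BGS23} bound the error of fixed-budget best-arm identification from below, in any model, through infima $\cL_{\inf}$ of Kullback-Leibler divergences. Their upper bound involves these infima only when they agree with Cram\'er transforms, and it is void for heavy-tailed arms. We ask whether $\cL_{\inf}$ can be attained in the remaining models, and we treat all compact ones. In general it cannot, up to any constant, even under a second-moment bound. It can, with no loss in the constant, up to a level that we call the depth of the arms in the model: it suffices to run successive rejects on maximum-likelihood estimates. This gives exact instance-dependent exponents for heavy-tailed bandits, and a non-asymptotic Chernoff-type inequality for an explicit estimator of a heavy-tailed mean. With no condition on the depth, a variant that protects the worst-fitting arms attains the same bound up to a factor~$4$, once the Kullback-Leibler divergence is replaced, at rank $k$, by the R\'enyi divergence of order $1-1/k$. This order is optimal up to a logarithm. As the number of arms grows, $\cL_{\inf}$ becomes the exact minimax exponent per arm in every compact model.
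\end{abstract}

\section{Introduction and brief literature review}
\label{sec:intro}

A model $\cD$ is a set of distributions on $\R$ with finite first moments, and $\Ed(\zeta)$ is the expectation of $\zeta \in \cD$. A learner who knows $\cD$ faces an unknown problem $\unu = (\nu_1,\ldots,\nu_K) \in \cD^K$. Its expectations are $\mu_1,\ldots,\mu_K$, and it has a unique optimal arm $a^\star$, with distribution $\nu^\star$. The learner makes $T$ adaptive pulls and then names an arm $I_T$. We measure a sequence of strategies, indexed by $T$, by its exponent
\[
\cR(\unu) = \liminf_{T \to +\infty} - \frac{1}{T} \ln \P_{\unu}\bigl(I_T \ne a^\star\bigr)\,.
\]
The words ``upper bound'' and ``lower bound'' refer to the probability of error, so that an upper bound is a guarantee on $\cR$.

\citet{BGS23} proposed to measure the difficulty of a problem with
\[
\Lle(x,\nu) = \inf\bigl\{ \KL(\zeta,\nu) : \zeta \in \cD,\ \Ed(\zeta) \leq x \bigr\}\,,
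\]
its analogues $\Llt$ and $\Lge$, and the two-arm quantity
$\cL(\nu',\nu) = \inf_x \bigl\{ \Lge(x,\nu') + \Lle(x,\nu) \bigr\}$.
Their lower bounds are stated with such infima and hold in very general models. Their upper bound concerns the successive-rejects strategy of \citet{ABM10} and reads
\begin{equation}
\label{eq:BGS}
\cR(\unu) \geq \frac{1}{\bln K} \min_{2 \leq k \leq K} \frac{\Phi^{(k)}}{k}\,,
\qquad \mbox{where} \qquad \bln K = \frac12 + \sum_{k=2}^K \frac1k\,.
\end{equation}
Here $\Phi$ is built like $\cL$, but from the Cram\'er transforms of the arms, and $\Phi^{(2)} \leq \ldots \leq \Phi^{(K)}$ are the values $\Phi(\nu_a,\nu^\star)$ of the suboptimal arms. They show that $\Phi \leq \cL$ always holds. They obtain equality for the model $\cP[0,1]$ of all distributions on $[0,1]$, for exponential families, and for some other models stable under exponential tilting.

\paragraph{The models left out.}
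Many usual models are not of this kind. One is the heavy-tailed model
\[
\cD_{p,B} = \bigl\{ \zeta : m_p(\zeta) \leq B \bigr\}\,, \qquad \mbox{where} \qquad m_p(\zeta) = \int |y|^p \,\d\zeta(y) \quad \mbox{and} \quad p > 1\,.
\]
In this model $\cL$ is positive, whereas $\Phi = 0$ as soon as the best arm has a polynomial left tail. The same happens in curved parametric models, such as a Student location family. This raises the question studied here: \emph{when $\cL$ is larger than $\Phi$, can some strategy attain $\cL$, and if not, what should replace it?}

\paragraph{Earlier approaches.}
Three lines of work are related. \emph{First}, the fixed-budget theory has become sharp in one-parameter models. \citet{WTP23} refined the analysis of successive rejects, whose exact exponent was then obtained by \citet{WAP24} and \citet{KJH25}. \citet{KK26} optimized its schedule for Gaussian arms, and \citet{Deg23} showed that there is in general no strategy optimal on all problems. The guarantees for successive rejects in these works rest on empirical means.

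\emph{Second}, heavy-tailed arms were considered by \citet{YSLK18}, whose guarantees depend on the arms only through their gaps. \citet{KNJ22} proved that exponential decay is impossible if no moment bound is known. Instance-optimal results in $\cD_{p,B}$ are available for a fixed confidence \citep{AJG20} and for the regret \citep{AJK21}, where the arguments of the divergence come in the other order.

\emph{Third}, for a single arm, $\Llt$ is the bound of \citet{Bah60} on the inaccuracy rate of consistent estimators. \citet{KK86} showed that maximum likelihood attains it in exponential families with a convex parameter set, and that in general no estimator does in curved ones. For heavy tails, sharp deviation results are known in the worst case over a moment class \citep{Cat12,PZ26}; see \citet{DLSV23} for limits to instance-wise improvements. We know of no earlier estimator that attains Bahadur's bound at a fixed accuracy in a moment class.

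\paragraph{Content and outline of this article.}
Section~\ref{sec:overview} introduces the two notions that govern the answer and summarizes the results. Section~\ref{sec:UB} describes one family of strategies and derives the upper bounds from a common analysis. Section~\ref{sec:LB} contains the lower bounds and the counterexamples. Proofs that are only sketched in the text are given in full in the appendices.

\section{Overview of the results}
\label{sec:overview}

We call $\cD$ \emph{compact} if it is compact for weak convergence and $\Ed$ is continuous on it. \emph{All models in this article are compact.} This covers $\cP[0,1]$, $\cD_{p,B}$, their closed subsets, and location families with a compact parameter set. No convexity, domination or smoothness is assumed unless stated.

\subsection{The key quantities: R\'enyi infima and the depth}

For $\alpha \in (0,1)$, the R\'enyi divergence is
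\[
D_\alpha(\zeta,\nu) = - \frac{1}{1-\alpha} \ln \int (\d\zeta)^\alpha (\d\nu)^{1-\alpha}\,,
\]
and we set $D_1 = \KL$. We use the following standard facts \citep{EH14}. The divergence $D_\alpha$ is non-decreasing in $\alpha$ and tends to $\KL$ as $\alpha \uparrow 1$. It vanishes only when $\zeta = \nu$, and it is jointly lower semi-continuous for weak convergence. For all $t > 0$ and all distributions $Q$,
\begin{equation}
\label{eq:var}
\KL(Q,\nu) + t\,\KL(Q,\zeta) \geq D_{t/(1+t)}(\zeta,\nu)\,.
\end{equation}
By compactness, for all $\eps > 0$,
\[
\omega(\eps) = \tfrac12 \inf\bigl\{ D_{1/2}(\zeta,\nu) : \zeta,\nu \in \cD,\ |\Ed(\zeta)-\Ed(\nu)| \geq \eps \bigr\} > 0\,.
\]
The R\'enyi versions of the quantities of Section~\ref{sec:intro} are
\begin{align*}
\cL_\alpha^{\leq}(x,\nu) &= \inf\bigl\{ D_\alpha(\zeta,\nu) : \zeta \in \cD,\ \Ed(\zeta) \leq x \bigr\}\,, \\
\cL_\alpha(\nu',\nu) &= \inf\bigl\{ D_\alpha(\zeta',\nu') + D_\alpha(\zeta,\nu) : \zeta,\zeta' \in \cD,\ \Ed(\zeta) \leq \Ed(\zeta') \bigr\}\,.
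\end{align*}
Thus $\cL_1 = \cL$. We sort the values $\cL_\alpha(\nu_a,\nu^\star)$, for $a \ne a^\star$, as $\cL_\alpha^{(2)} \leq \ldots \leq \cL_\alpha^{(K)}$, and we drop the subscript when $\alpha = 1$. Any $k-1$ suboptimal arms include one whose value is at least $\cL_\alpha^{(k)}$. Following \citet{WTP23}, we also consider the cost of making $a^\star$ the worst of $k$ arms,
\[
\Gamma_k = \min_{S \ni a^\star,\ |S| = k} \ \inf \biggl\{ \sum_{a \in S} \KL(\zeta_a,\nu_a) : \ \zeta_a \in \cD \mbox{ and } \Ed(\zeta_{a^\star}) \leq \Ed(\zeta_a) \mbox{ for all } a \in S \biggr\} \ \geq \ \cL^{(k)}.
\]

The second notion measures how much a distribution can be inflated before the constraints of the model are felt.

\begin{definition}
\label{def:depth}
For $\nu \in \cD$ and $r \geq 0$, let $\cD_r(\nu)$ be the set of $\zeta \in \cD$ such that, for all $\theta \in [0,1]$, every probability measure $\xi \leq (1-\theta)\zeta + \theta\,\e^r \nu$ belongs to $\cD$. We say that $r$ is \emph{admissible} if the ball $\{ \zeta \in \cD : D_{1/2}(\zeta,\nu) < 2r \}$ lies in the interior of $\cD_r(\nu)$, relative to $\cD$. The \emph{depth} $\dep(\nu)$ is the supremum of the admissible $r$, and $\dep(\unu) = \min_a \dep(\nu_a)$.
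\end{definition}

In $\cP[0,1]$, the depth is infinite. If $\cD$ is defined by constraints $\int f \,\d\zeta \leq 1$, for any family of functions $f \geq 0$, then $\cD_r(\nu) = \cD$ as soon as $\e^r \int f\,\d\nu \leq 1$ for all of them. In particular,
\[
\dep(\nu) \geq \ln \frac{B}{m_p(\nu)} \qquad \mbox{in} \ \cD_{p,B}\,.
\]
The depth is also positive in the interior of the non-convex model of bounded means and variances (Appendix~\ref{app:depth}). It is zero in a Student location family.

\subsection{The three answers}

\paragraph{$\cL$ is not attainable in general.}
In $\cD_{2,1}$, for every $K$, there are problems with $\cL(\nu_a,\nu^\star) = +\infty$ for all $a \ne a^\star$ on which every strategy has an arbitrarily small exponent, for some labeling of the arms (Example~\ref{ex:no}).

\paragraph{$\cL$ is attained exactly, up to the depth.}
\emph{Our first main result} (Theorem~\ref{th:depth}) is that successive rejects, run on maximum-likelihood estimates, satisfies
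\begin{equation}
\label{eq:ov1}
\cR(\unu) \geq \frac{1}{\bln K} \min_{2 \leq k \leq K} \frac{\min\bigl\{ \Gamma_k,\, \dep(\unu) \bigr\}}{k}\,.
\end{equation}
So~\eqref{eq:BGS} holds with $\cL$ in place of $\Phi$, and with the same constant, whenever $\cL^{(K)} \leq \dep(\unu)$. For a given non-degenerate $\nu^\star$ and a given positive depth, this is the case for all small enough gaps (Appendix~\ref{app:depth}). In convex models, when the depth does not bind and under a mild non-degeneracy condition, \eqref{eq:ov1} is an equality and no other estimator can improve on it (Theorem~\ref{th:elim}). In $\cD_{p,B}$, the estimator is explicit and the bounds are non-asymptotic (Theorem~\ref{th:moment}).

\paragraph{Without depth, the order of the divergence depends on the rank.}
\emph{Our second main result} (Theorem~\ref{th:renyi}) is that in every compact model, a variant of the strategy satisfies
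\begin{equation}
\label{eq:ov2}
\cR(\unu) \geq \frac{1}{4 \bln K} \min_{2 \leq k \leq K} \frac{\cL_{1-1/k}^{(k)}}{k} \ > \ 0\,.
\end{equation}
The order $1-1/k$ cannot be replaced by $1 - o\bigl(1/(k \ln k)\bigr)$, see Example~\ref{ex:order}. Since it tends to~$1$, the Kullback-Leibler divergence comes back when there are many arms. Theorem~\ref{th:many} makes this precise: the minimax exponent for finding $\nu$ among $K-1$ arms of expectations at most $x$ is $\bigl(1+o(1)\bigr) \Lle(x,\nu)/K$.

\subsection{Re-derivation of existing bounds}

In $\cP[0,1]$, the depth is infinite and~\eqref{eq:ov1} contains~\eqref{eq:BGS}. Consider now $\cD_{p,B}$ with $p \leq 2$, and let $q = p/(p-1) \geq 2$. H\"older's inequality with respect to $\zeta+\nu$ gives
\[
\bigl| \Ed(\zeta)-\Ed(\nu) \bigr| \leq (2B)^{1/p} \biggl( \int \frac{(\d\zeta-\d\nu)^2}{\d\zeta+\d\nu} \biggr)^{\!1/q} \leq (2B)^{1/p} \bigl( 2 D_{1/2}(\zeta,\nu) \bigr)^{1/q}.
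\]
Hence $\cL_{1/2}(\nu_a,\nu^\star) \geq (\Delta_a/2)^{q}\,(2B)^{-1/(p-1)}$, where $\Delta_a$ is the gap of arm $a$. So~\eqref{eq:ov2} yields exponents of the order $\Delta^{p/(p-1)}$ found in the gap-based literature, without any knowledge of the gaps.

The gain can be much larger than a constant. If the arms happen to be supported by $[0,1]$ and $B \geq \e$, then $\cL(\nu_a,\nu^\star) \geq \Phi(\nu_a,\nu^\star) \geq \Delta_a^2$ and the depth is at least~$1$. Thus~\eqref{eq:ov1} gives the order $\Delta^2$, although the strategy is only told that $m_p \leq B$.

\subsection{What remains open}

We do not address the factor $\bln K$, which already separates the upper and lower bounds of \citet{BGS23}. The exact optimality of~\eqref{eq:ov1} is among elimination strategies with a given schedule. The depth is sharp for one arm (Example~\ref{ex:depth}), but we do not claim that its division by $k$ in~\eqref{eq:ov1} is necessary. Finally, the general estimator below serves to establish exponents, and we say nothing about its computational cost.

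\section{Upper bounds: successive rejects with a likelihood index and a shield}
\label{sec:UB}

Let $h_n = \lceil n^{1/4} \rceil$, and let $q_n(y)$ be $\lfloor h_n y \rfloor / h_n$ clipped to $[-h_n,h_n]$. This rounding takes $O(\sqrt{n})$ values. We write $\zeta^{[n]}$ for the image of a measure $\zeta$ under $q_n$, and $\cD^{[n]}$ for the closure of $\{ \zeta^{[n]} : \zeta \in \cD \}$ in the simplex.

Given $n$ rewards of an arm, let $Q$ be the empirical distribution of their roundings. Let $\hat p$ minimize $\KL(Q,\,\cdot\,)$ over $\cD^{[n]}$, and pick $\hat\zeta \in \cD$ with $\| \hat\zeta^{[n]} - \hat p \|_1 \leq 1/n$. Both choices are fixed functions of $(n,Q)$. The \emph{index} of the arm is $\hat\mu_n = \Ed(\hat\zeta)$ and its \emph{misfit} is $\hat s_n = \KL(Q,\hat p)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Algorithm: shielded successive rejects} \smallskip

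\textbf{Parameters:} a schedule $\gamma_2 \geq \ldots \geq \gamma_K > 0$ with $\gamma_2 + \sum_{k=2}^K \gamma_k \leq 1$, and shield sizes $M_k \in \{0,\ldots,k-2\}$ \smallskip

\textbf{For} $k = K, K-1, \ldots, 2$, with $k$ arms left\textbf{:}
\begin{enumerate}
\item Pull each remaining arm until it has $n_k = \lfloor \gamma_k T \rfloor$ rewards
\item Shield the $M_k$ remaining arms with the largest misfits
\item Among the other $k-M_k$ arms, reject one with the smallest index
\end{enumerate}
\textbf{Output:} the last remaining arm
\end{minipage}}
\end{center}

The \emph{standard schedule} is $\gamma_k = 1/(k \bln K)$. The purpose of the shield is the following. An index can be misleading at a low cost only if the sample lies far from the model. With the shield, such a sample causes a rejection only if $M_k$ other samples lie at least as far from the model, and each of these deviations has its own cost.

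\subsection{General analysis}

We start with an inequality on a finite alphabet. For log-convex sets, the projection $\hat p$ obeys a Pythagorean inequality \citep{CM03}. Moment classes are not log-convex, and the lemma provides a substitute.

\begin{lemma}
\label{lm:pyth}
Let $Q,p,v$ be probability vectors with $\KL(Q,p) < +\infty$, and let $r \geq 0$. Assume that $\KL(Q,p) \leq \KL(Q,\xi)$ for all $\theta \in [0,1]$ and all probability vectors $\xi \leq (1-\theta)p + \theta\,\e^r v$. Then
\[
\KL(Q,v) \geq \min\bigl\{ \KL(p,v),\, r \bigr\}\,.
\]
\end{lemma}

\begin{proof}
We may assume that $\KL(Q,v)$ is finite. Let $Y$ be the support of $p$, which contains that of $Q$. If $v(Y) \leq \e^{-r}$, then $\KL(Q,v) \geq -\ln v(Y) \geq r$. Otherwise, set $u = Q/p$ on $Y$, and let $m = u(y_0) \in [0,1]$ be the minimum of $u$. For small $\theta > 0$,
\[
\xi_\theta = (1-\theta)\,p + \theta\,\e^r\, v \mathbf{1}_Y - \theta \bigl( \e^r v(Y) - 1 \bigr) \mathbf{1}_{\{y_0\}}
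\]
is a probability vector of the kind considered. The derivative of $\KL(Q,\xi_\theta)$ at $\theta = 0$ is therefore non-negative, which reads
\begin{equation}
\label{eq:foc}
\sum_Y (u-m)\,v \leq \e^{-r} (1-m)\,.
\end{equation}
We decompose $Q = m\,p + (u-m)\,p$ and get, with the convention $0 \times \infty = 0$,
\[
\KL(Q,v) = \KL(Q,p) + m\,\KL(p,v) + \sum_Y (u-m)\,p \ln \frac{p}{v}\,.
\]
Since $\sum_Y (u-m)\,p = 1-m$, the log-sum inequality and~\eqref{eq:foc} show that the last sum is at least $(1-m)\,r$. Hence $\KL(Q,v) \geq m\,\KL(p,v) + (1-m)\,r$.
\end{proof}

We now describe the asymptotic behaviors of a sample. A \emph{scenario} for $\nu \in \cD$ is a triple $(c,s,\zeta) \in [0,+\infty)^2 \times \cD$ such that
\begin{equation}
\label{eq:scen}
s \leq c\,, \qquad\quad \forall t > 0, \ \ c + ts \geq D_{t/(1+t)}(\zeta,\nu)\,, \qquad\quad c \geq \min\bigl\{ \KL(\zeta,\nu),\, \dep(\nu) \bigr\}\,.
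\end{equation}
Here $c$ is the large-deviation cost of the sample, $s$ its misfit and $\zeta$ the fitted distribution. The first two properties, with $t = 1$, show that
\begin{equation}
\label{eq:omega}
\bigl| \Ed(\zeta) - \Ed(\nu) \bigr| \geq \eps \quad \Longrightarrow \quad c \geq \omega(\eps)\,.
\end{equation}

\begin{proposition}
\label{prop:main}
Fix the parameters of the strategy and a problem $\unu$ with $\cR(\unu) < +\infty$. There exist $k \in \{2,\ldots,K\}$, sets of arms $J \subseteq S$ with $a^\star \in J$, $|S| = k$ and $|J| = k-M_k$, and a scenario $(c_a,s_a,\zeta_a)$ for each $\nu_a$ with $a \in S$, such that
\[
\Ed(\zeta_{a^\star}) \leq \Ed(\zeta_a) \quad \mbox{and} \quad s_a \leq s_b \qquad \mbox{for all } a \in J \mbox{ and } b \in S \setminus J\,,
\qquad \mbox{and} \qquad \cR(\unu) \geq \gamma_k \sum_{a \in S} c_a\,.
\]
The first inequality holds for all $a \in J$ also when $J = S$.
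\end{proposition}

\begin{proof}[Proof sketch]
There are only $\e^{o(T)}$ tuples of rounded empirical distributions, so one tuple that rejects $a^\star$ determines the exponent. We pass to the limit by compactness. The second property in~\eqref{eq:scen} comes from~\eqref{eq:var} and the third from Lemma~\ref{lm:pyth}. See Appendix~\ref{app:main}.
\end{proof}

The same argument for a single arm gives the following bound, also proved in Appendix~\ref{app:main}.

\begin{corollary}
\label{cor:one}
For all $\nu \in \cD$ and $x \in \R$,
\[
\limsup_{n \to +\infty} \frac1n \ln \P_\nu\bigl( \hat\mu_n \leq x \bigr) \leq - \min\bigl\{ \Lle(x,\nu),\, \dep(\nu) \bigr\}\,,
\]
and symmetrically for upper deviations. Moreover, $\hat\mu_n \to \Ed(\nu)$ in probability, whatever the depth.
\end{corollary}

In a convex model, $\Lle(x,\nu) = \Llt(x,\nu)$ whenever the latter is finite, as one sees by taking mixtures. The index then attains Bahadur's bound at all such accuracies for which this bound does not exceed the depth.

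\subsection{Attaining $\cL$ up to the depth}

\begin{theorem}
\label{th:depth}
For all parameters and all problems $\unu$ in $\cD$,
\[
\cR(\unu) \geq \min_{2 \leq k \leq K} \gamma_k \min\bigl\{ \Gamma_{k-M_k},\, \dep(\unu) \bigr\}\,.
\]
In particular, the standard schedule with $M_k = 0$ ensures~\eqref{eq:ov1}.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main}. If some $c_a$ is at least $\dep(\nu_a)$, we are done. Otherwise $c_a \geq \KL(\zeta_a,\nu_a)$ for all $a \in J$, and the sum of these divergences is at least $\Gamma_{|J|}$.
\end{proof}

\subsection{Arbitrary compact models}

In this subsection, the shield sizes are $M_k = \lfloor k/2 \rfloor - 1$.

\begin{theorem}
\label{th:renyi}
With these shield sizes and the standard schedule, \eqref{eq:ov2} holds for all problems in $\cD$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main}. Write $M = M_k$, $j = |J| = \lceil k/2 \rceil + 1$ and $\alpha = 1-1/j$. Some $a \in J \setminus \{a^\star\}$ satisfies $\cL_\alpha(\nu_a,\nu^\star) \geq \cL_\alpha^{(j)}$. Each of the $M$ shielded arms $b$ has $c_b \geq s_b \geq (s_a + s_{a^\star})/2$, so that
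\[
\sum_{b \in S} c_b \geq \Bigl( c_a + \frac{M}{2} s_a \Bigr) + \Bigl( c_{a^\star} + \frac{M}{2} s_{a^\star} \Bigr)\,.
\]
Let $\theta = (M+2)/(2j) \leq 1/2$. For any scenario $(c,s,\zeta)$ for $\nu$, the first two properties in~\eqref{eq:scen} give
\[
c + \frac{M}{2}\, s \geq \theta c + \Bigl( 1 - \theta + \frac{M}{2} \Bigr) s = \theta \bigl( c + (j-1) s \bigr) \geq \theta\, D_\alpha(\zeta,\nu)\,.
\]
Since $\Ed(\zeta_{a^\star}) \leq \Ed(\zeta_a)$, we obtain $\cR(\unu) \geq \gamma_k\, \theta\, \cL_\alpha^{(j)}$. Finally, $M+2 \geq k/2$ gives $\gamma_k \theta \geq 1/(4 j \bln K)$. The bound is positive because $\cL_\alpha(\nu_a,\nu^\star) \geq 2\,\omega(\Delta_a/2)$ for $\alpha \geq 1/2$.
\end{proof}

For $\nu \in \cD$ and $x < \Ed(\nu)$, let $\cC_K(x,\nu)$ be the set of $K$-armed problems in $\cD$ where one arm, in any position, is $\nu$ and all others have expectations at most $x$. We only consider pairs $(x,\nu)$ for which this set is not empty.

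\begin{theorem}
\label{th:many}
For every sequence of strategies, even one designed for $(x,\nu)$,
\[
\inf_{\unu \in \cC_K(x,\nu)} \cR(\unu) \leq \frac{\cL_{1-1/K}^{\leq}(x,\nu)}{K-1} \leq \frac{\Lle(x,\nu)}{K-1}\,.
\]
Conversely, take $\gamma_k$ proportional to $K^{1/4}$ for $k \leq \sqrt{K}$ and to $1$ for $k > \sqrt{K}$, using the whole budget. Then shielded successive rejects satisfies, for all $(x,\nu)$ simultaneously,
\[
K \inf_{\unu \in \cC_K(x,\nu)} \cR(\unu) \underset{K \to +\infty}{\longrightarrow} \Lle(x,\nu)\,.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The first part follows from Theorem~\ref{th:any} below. For the second part, late phases are long enough to be harmless. In an early phase, raising the indexes of $k/2$ arms is too costly, so the index of $a^\star$ must fall to about $x$. The shield makes this cost a R\'enyi divergence of order $M_k/(M_k+1) \to 1$. See Appendix~\ref{app:many}.
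\end{proof}

The limit is the term $k = K$ in a lower bound of \citet[Section~4.2]{BGS23}, up to the strictness of the constraint on the expectation. Here it is matched, and it needs no assumption on the strategies. For two known distributions, the role of $\KL$ in a many-armed search is familiar from sequential thresholding \citep{MN14}.

\subsection{An explicit non-asymptotic bound for heavy tails}

In $\cD_{p,B}$, no rounding is needed. Let $f(y) = |y|^p/B$. Given a sample $X_1,\ldots,X_n$, let $\hat\lambda$ be the smallest maximizer over $[0,1]$ of $\lambda \mapsto \prod_i \bigl( 1-\lambda+\lambda f(X_i) \bigr)$, and set
\[
\tilde\mu_n = \frac1n \sum_{i=1}^n \frac{X_i}{1-\hat\lambda+\hat\lambda f(X_i)}\,.
\]
The weights are those of empirical likelihood under a moment constraint \citep{QL94}. The estimator equals the empirical mean when the empirical $p$-th moment is at most $B$. It depends on neither a target accuracy nor a confidence level.

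\begin{theorem}
\label{th:moment}
For all $\nu \in \cD_{p,B}$, $x \in \R$ and $n \geq 1$,
\[
\P_\nu\bigl( \tilde\mu_n \leq x \bigr) \leq (n+1) \exp\biggl( - n \min\Bigl\{ \Lle(x,\nu),\, \ln \frac{B}{m_p(\nu)} \Bigr\} \biggr)\,,
\]
and symmetrically for upper deviations. If $n_K \geq 1$, successive rejects with the index $\tilde\mu$ and no shield satisfies
\[
\P_{\unu}\bigl( I_T \ne a^\star \bigr) \leq K \sum_{k=2}^K (n_k+1)^2 (1+n_k R_k)\, \e^{-n_k R_k},
\qquad \mbox{where} \quad R_k = \min\Bigl\{ \cL^{(k)},\, \min_a \ln \frac{B}{m_p(\nu_a)} \Bigr\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Duality provides a function $\psi$ with $\int \e^\psi \d\nu$ about $\exp\bigl(-\Lle(x,\nu)\bigr)$. When $\tilde\mu_n \leq x$, the product of the factors $(1-\hat\lambda)\,\e^{\psi(X_i)} + \hat\lambda f(X_i)$ is at least~$1$. For a fixed $\lambda$, the expectation of this product is exponentially small. The dependence of $\hat\lambda$ on the sample costs a factor $n+1$, as for the universal portfolio of \citet{Cov91}. See Appendix~\ref{app:moment}.
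\end{proof}

\section{Lower bounds}
\label{sec:LB}

We rely on the usual change of measure \citep{GMS19}. For any tuples of distributions $\ula$ and $\unu$, in the model or not, and any event $A$ determined by the run of a strategy,
\begin{equation}
\label{eq:com}
\P_{\ula}(A) \ln \frac{1}{\P_{\unu}(A)} \leq \ln 2 + \sum_{a=1}^K \E_{\ula}[N_a] \, \KL(\lambda_a,\nu_a)\,,
\end{equation}
where $N_a$ is the number of pulls of arm $a$.

\subsection{A matching bound for elimination strategies}

A problem is \emph{generic} if its expectations are distinct. Consider strategies that follow a schedule $(\gamma_k)$ and reject one arm per phase, by any rule. We call them \emph{order-consistent} if, on every generic problem, they reject the arms in increasing order of expectations with probability tending to~$1$. Successive rejects based on any consistent estimator has this property. For $K = 2$, so does any consistent strategy that splits the budget evenly.

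\begin{theorem}
\label{th:elim}
Let $\cD$ be convex and let $\unu$ be generic, with $\Llt(\min_a \mu_a, \nu^\star) < +\infty$. Every order-consistent sequence of strategies satisfies
\[
\limsup_{T \to +\infty} - \frac1T \ln \P_{\unu}\bigl( I_T \ne a^\star \bigr) \leq \min_{2 \leq k \leq K} \gamma_k \Gamma_k\,.
\]
If this minimum is at most $\gamma_K \dep(\unu)$, then the strategy of Section~\ref{sec:UB} with $M_k = 0$ has exactly this exponent, and it is optimal among the order-consistent strategies with its schedule.
\end{theorem}

\begin{proof}
Fix $k$, a set $S$, and distributions $(\zeta_a)_{a \in S}$ that are feasible for $\Gamma_k$, with a finite cost $C$. Put $\zeta_a = \nu_a$ outside $S$. Let $\unu'$ be obtained from $\unu$ by replacing $\nu^\star$ with some $\zeta^0 \in \cD$ such that $\Ed(\zeta^0) < \min_a \mu_a$ and $\KL(\zeta^0,\nu^\star) < +\infty$. For $t \in (0,1)$, set $\lambda_a = (1-t)\zeta_a + t\,\nu'_a$.

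The expectations of $\ula$ are affine in $t$ and distinct at $t = 1$, so $\ula$ is generic for all but finitely many $t$. In $\ula$, the arm $a^\star$ is strictly worse than the $k-1$ other arms of $S$. Hence the event $A$ that $a^\star$ is rejected while at least $k$ arms remain has a $\P_{\ula}$-probability tending to~$1$. This event is determined after at most $n_k$ pulls of each arm. We apply~\eqref{eq:com} to the strategy stopped at that time. By convexity of $\KL$, the limit superior is at most $\gamma_k \bigl( (1-t)\,C + t\,\KL(\zeta^0,\nu^\star) \bigr)$. It remains to let $t \to 0$ and to optimize. The last claim follows from Theorem~\ref{th:depth} and Corollary~\ref{cor:one}.
\end{proof}

\subsection{A lower bound for all strategies}

The alternatives used by \citet{BGS23} lie in the model. The next bound uses one that may lie outside it.

\begin{theorem}
\label{th:any}
Let $S$ be a set of $k \geq 2$ arms containing $a^\star$, and let $\rho = \int \prod_{a \in S} (\d\nu_a)^{1/k}$. For every strategy and every $T$, the probability of error is at least $\frac14 \rho^{\,Tk/(k-1)}$ for some relabeling of the arms of $S$. Consequently, some relabeling has an exponent at most $\frac{k}{k-1} \ln(1/\rho)$.
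\end{theorem}

\begin{proof}
Assume that $\rho > 0$ and let $\d Q = \rho^{-1} \prod_{a \in S} (\d\nu_a)^{1/k}$. Then $\frac1k \sum_{a \in S} \KL(Q,\nu_a) = \ln(1/\rho)$. Let $\ula$ equal $Q$ on $S$ and $\unu$ elsewhere. For each of the $k$ cyclic relabelings of $S$, apply~\eqref{eq:com} to the event that the strategy does not name its best arm. These best arms are distinct, so the $k$ events have an average $\P_{\ula}$-probability of at least $1-1/k$. The average of the right-hand sides is at most $\ln 2 + T \ln(1/\rho)$. The largest probability of error $P$ therefore satisfies $(1-1/k) \ln(1/P) \leq \ln 2 + T \ln(1/\rho)$. For the last claim, one relabeling is the worst for infinitely many $T$.
\end{proof}

For the problem $(\nu,\zeta,\ldots,\zeta)$ and $k = K$, the bound on the exponent equals
\begin{equation}
\label{eq:odd}
\frac{D_{1-1/K}(\zeta,\nu)}{K-1}\,.
\end{equation}
Optimizing over $\zeta$ with $\Ed(\zeta) \leq x$ proves the first part of Theorem~\ref{th:many}.

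\subsection{Why the corrections to $\cL$ are needed}

Below, $\delta_y$ denotes the Dirac mass at $y$.

\begin{example}[$\cL$ is not attainable in $\cD_{2,1}$]
\label{ex:no}
Fix $K \geq 2$ and $\eps \in (0,1/4)$. Choose $0 < b < 1 < z$ with $(1-\eps) z^2 + \eps b^2 = 1$, so close to $1$ that $m = (1-\eps) z - \eps b$ is smaller than $b$. With distinct $\eps_a \in [\eps,2\eps]$, let
\[
\nu^\star = (1-\eps)\,\delta_z + \eps\,\delta_b \qquad \mbox{and} \qquad \nu_a = (1-\eps_a)\,\delta_z + \eps_a\,\delta_{-b} \quad \mbox{for } a \ne a^\star.
\]
This is a generic problem in $\cD_{2,1}$. Any $\zeta \ll \nu^\star$ has an expectation of at least $b$. Any $\zeta \ll \nu_a$ in $\cD_{2,1}$ puts a mass of at least $\eps$ at $-b$, so its expectation is at most $m < b$. Thus $\cL(\nu_a,\nu^\star) = +\infty$ for all $a \ne a^\star$. Yet $\rho \geq 1-2\eps$ for $S = \{1,\ldots,K\}$. By Theorem~\ref{th:any}, every sequence of strategies has an exponent of at most $-2\ln(1-2\eps)$ on some relabeling.
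\end{example}

\begin{example}[the depth is sharp]
\label{ex:depth}
Let $0 < w < \beta < 1$, and let $\cD$ consist of the distributions on $\{-1,0,1\}$ with a mass at most $\beta$ at $0$. The distributions $\nu_\pm = w\,\delta_0 + (1-w)\,\delta_{\pm 1}$ have depth at least $\ln(\beta/w)$, and $\Lle(0,\nu_+) = \Lge(0,\nu_-) = +\infty$. By considering the all-zero sample, we see that any estimator satisfies $\P_{\nu_+}(\hat\mu \leq 0) + \P_{\nu_-}(\hat\mu \geq 0) \geq w^n$. As $\beta$ may be close to~$1$, the depth in Corollary~\ref{cor:one} cannot be multiplied by any constant larger than~$1$, whatever the estimator.
\end{example}

\begin{example}[the order $1-1/k$ is sharp up to a logarithm]
\label{ex:order}
Let $\alpha_k \in [1/2,1]$ satisfy $(1-\alpha_k)\,k \ln k \to 0$. We claim that no guarantee $\cR(\unu) \geq (\kappa/\bln K) \min_k \cL_{\alpha_k}^{(k)}/k$, with a universal $\kappa > 0$, can hold in all compact models. Take $\cD = \{\nu_-,\nu_+\}$, where
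\[
\nu_\pm = \e^{-1/K} \bigl( \tfrac34\, \delta_{\pm 1} + \tfrac14\, \delta_{\mp 1} \bigr) + \bigl( 1-\e^{-1/K} \bigr) \delta_{\pm 2}\,.
\]
Then $\cL_\alpha(\nu_-,\nu_+) = D_\alpha(\nu_-,\nu_+) = 1/\bigl(K(1-\alpha)\bigr) + d_\alpha$, where $d_\alpha$ is the divergence between the Bernoulli distributions with parameters $1/4$ and $3/4$. By~\eqref{eq:odd}, some labeling of $(\nu_+,\nu_-,\ldots,\nu_-)$ has an exponent of at most $(1+d_1)/(K-1)$. The guarantee would be at least
\[
\frac{\kappa}{K \bln K} \min_{2 \leq k \leq K} \biggl\{ \frac{1}{k(1-\alpha_k)} + \frac{K d_{1/2}}{k} \biggr\}\,.
\]
The minimum grows faster than $\ln K$: use its second term for $k \leq \sqrt{K}$ and its first term otherwise. This is a contradiction for large $K$.
\end{example}

\appendix
\section*{Content of the appendices}

Appendix~\ref{app:depth} proves two properties of the depth. Appendix~\ref{app:main} contains the general analysis of the strategy. Appendices~\ref{app:many} and~\ref{app:moment} prove Theorems~\ref{th:many} and~\ref{th:moment}.

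\section{Two properties of the depth}
\label{app:depth}

\paragraph{Small gaps.}
Let $r > 0$ be admissible for $\nu^\star$. Then $\nu^\star \in \cD_r(\nu^\star)$, so $\cD$ contains all distributions with a density at most $\e^r$ with respect to $\nu^\star$. If $\nu^\star$ is not a Dirac mass, there is a bounded centered function $g$ with $\int y\,g(y)\,\d\nu^\star(y) < 0$. The densities $1+tg$, for small $t > 0$, show that $\Lle(x,\nu^\star) \to 0$ as $x \uparrow \Ed(\nu^\star)$. Since $\cL^{(K)} \leq \Gamma_K \leq \Lle(\min_a \mu_a, \nu^\star)$, both quantities fall below any given positive depth when the gaps are small.

\paragraph{Bounded variances.}
Let $\cD$ consist of the distributions with expectation in $[-A,A]$ and variance at most $\sigma^2$. Let $\nu$ have expectation $\mu \in (-A,A)$ and variance $v < \sigma^2$. Choose $\eta > 0$ and then $r \in (0,\omega(\eta)]$, both small enough that
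\[
\e^r (v+\eta^2) \leq \sigma^2 \qquad \mbox{and} \qquad |\mu| + (1+\e^r)\,\eta + \sigma \sqrt{\e^r-1} \leq A\,.
\]
Take $\zeta \in \cD$ with expectation $m$ such that $|m-\mu| < \eta$, and a probability measure $\xi \leq W = (1-\theta)\zeta + \theta\,\e^r \nu$. Then $\int (y-m)^2\,\d W \leq \sigma^2$, so $\xi$ has variance at most $\sigma^2$. The measure $W-\xi$ has mass at most $\e^r-1$, so the Cauchy-Schwarz inequality gives $|\Ed(\xi)-m| \leq \e^r \eta + \sigma\sqrt{\e^r-1}$. Hence $\xi \in \cD$. The open set $\{ \zeta \in \cD : |\Ed(\zeta)-\mu| < \eta \}$ thus lies in $\cD_r(\nu)$, and it contains the ball of Definition~\ref{def:depth} because $r \leq \omega(\eta)$. Therefore $\dep(\nu) \geq r > 0$.

\section{General analysis: Proposition~\ref{prop:main} and Corollary~\ref{cor:one}}
\label{app:main}

\begin{lemma}
\label{lm:limit}
Let $\nu \in \cD$. Along a sequence $n \to +\infty$, let $Q_n$ be empirical distributions of $n$ rounded values with $\KL(Q_n,\nu^{[n]}) \to c < +\infty$. Along a subsequence, the associated $\hat s_n$ and $\hat\zeta_n$ converge to limits $s$ and $\zeta$, the index converges to $\Ed(\zeta)$, and $(c,s,\zeta)$ is a scenario for $\nu$.
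\end{lemma}

\begin{proof}
Since $\nu^{[n]} \in \cD^{[n]}$, we have $\hat s_n \leq \KL(Q_n,\nu^{[n]})$. By compactness we may assume that $\hat s_n \to s \leq c$ and $\hat\zeta_n \to \zeta \in \cD$. The indexes converge by continuity of $\Ed$.

Call $\zeta' \in \cD$ \emph{$n$-close} if $\| \zeta'^{[n]} - \hat p_n \|_1 \leq 1/n$. As $\cD$ is tight, the bounded-Lipschitz distance between $\zeta'$ and $\zeta'^{[n]}$ tends to $0$ uniformly over $\zeta' \in \cD$. It follows that $\nu^{[n]} \to \nu$ and $\hat p_n \to \zeta$, and that every neighborhood of $\zeta$ contains all $n$-close distributions for large $n$. Inequality~\eqref{eq:var} gives
\[
\KL(Q_n,\nu^{[n]}) + t\,\hat s_n \geq D_{t/(1+t)}\bigl( \hat p_n, \nu^{[n]} \bigr)\,,
\]
and lower semi-continuity yields the second property in~\eqref{eq:scen}.

For the third property, assume that $c < \dep(\nu)$ and pick an admissible $r > c$. The first two properties give $D_{1/2}(\zeta,\nu) \leq 2c < 2r$. So, for large $n$, all $n$-close distributions belong to $\cD_r(\nu)$. Fix such an $n$, some $\theta \in [0,1]$, and a probability vector $\xi \leq (1-\theta)\,\hat p_n + \theta\,\e^r \nu^{[n]}$. We show that $\xi \in \cD^{[n]}$.

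Take $n$-close distributions $\zeta_j$ with $\zeta_j^{[n]} \to \hat p_n$ as $j \to +\infty$. Let $W_j = (1-\theta)\zeta_j + \theta\,\e^r \nu$ and $w_j = W_j^{[n]}$. The mass of $w_j$ is at least~$1$, so there is a probability vector $\xi_j$ with $\min\{\xi,w_j\} \leq \xi_j \leq w_j$. Since $\min\{\xi,w_j\} \to \xi$, we have $\xi_j \to \xi$. The measure with density $(\xi_j/w_j) \circ q_n$ with respect to $W_j$ is a probability measure dominated by $W_j$. It therefore belongs to $\cD$, and its rounding is $\xi_j$. Hence $\xi \in \cD^{[n]}$.

As $\hat p_n$ minimizes $\KL(Q_n,\,\cdot\,)$ over $\cD^{[n]}$, Lemma~\ref{lm:pyth} applies and gives
\[
\KL(Q_n,\nu^{[n]}) \geq \min\bigl\{ \KL(\hat p_n,\nu^{[n]}),\, r \bigr\}\,.
\]
By lower semi-continuity, $c \geq \min\{ \KL(\zeta,\nu), r \}$. Since $c < r$, this means $c \geq \KL(\zeta,\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
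We realize the rewards as $K$ independent i.i.d.\ sequences. Suppose that $a^\star$ is rejected when the set of remaining arms is $S$, with $|S| = k$, and the set of unshielded arms is $J$. Let $Q_a$ be the empirical distribution of the first $n_k$ rounded rewards of arm $a$. The tuple $(Q_a)_{a \in S}$ then has two properties: $a^\star$ has a smallest index in $J$, and no misfit in $J$ exceeds a misfit in $S \setminus J$.

The number of configurations $\bigl(S,J,(Q_a)_{a \in S}\bigr)$ with these properties is at most $3^K (T+1)^{O(K\sqrt{T})} = \e^{o(T)}$. By the method of types \citep[Section~2.1]{DZ98}, the probability of a given tuple is at most $\exp\bigl( - n_k \sum_{a \in S} \KL(Q_a,\nu_a^{[n_k]}) \bigr)$. By a union bound, for each $T$ with a positive probability of error, some configuration satisfies
\[
n_k \sum_{a \in S} \KL\bigl( Q_a, \nu_a^{[n_k]} \bigr) \leq - \ln \P_{\unu}\bigl( I_T \ne a^\star \bigr) + o(T)\,.
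\]
Take budgets along which the limit inferior defining $\cR(\unu)$ is reached. Along a subsequence, $S$ and $J$ are constant and each divergence tends to a finite limit $c_a$, with $\gamma_k \sum_{a \in S} c_a \leq \cR(\unu)$. We apply Lemma~\ref{lm:limit} to the arms of $S$ in turn. The inequalities between indexes and between misfits pass to the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $F \subseteq \R$ be closed, and assume that $\liminf -\frac1n \ln \P_\nu(\hat\mu_n \in F)$ is finite. The same union bound and Lemma~\ref{lm:limit} provide a scenario with $\Ed(\zeta) \in F$ whose cost $c$ is at most this limit inferior. For $F = (-\infty,x]$ or $F = [x,+\infty)$, we conclude with the third property in~\eqref{eq:scen}. For $F = \{ y : |y-\Ed(\nu)| \geq \eps \}$, we conclude with~\eqref{eq:omega}.
\end{proof}

\section{Many arms: proof of Theorem~\ref{th:many}}
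\label{app:many}

The first part was proved after~\eqref{eq:odd}, so it suffices to bound the limit inferior from below. We have $\gamma_k = K^{1/4}/Z_K$ for $k \leq \sqrt{K}$ and $\gamma_k = 1/Z_K$ otherwise, where $Z_K = K + O(K^{3/4})$. Fix $\alpha < 1$ and $0 < \eps < (\Ed(\nu)-x)/2$. Take $K$ so large that $M_k/(M_k+1) \geq \alpha$ for all $k > \sqrt{K}$. Let $\unu \in \cC_K(x,\nu)$ have a finite exponent. We apply Proposition~\ref{prop:main}, write $C = \sum_{a \in S} c_a$, and distinguish three cases.

\emph{Case 1: $k \leq \sqrt{K}$.} Pick $a \in J \setminus \{a^\star\}$. Since $\Ed(\zeta_{a^\star}) \leq \Ed(\zeta_a)$, one of these two expectations is at distance at least $\eps$ from its true value. By~\eqref{eq:omega}, $C \geq \omega(\eps)$.

\emph{Case 2: $k > \sqrt{K}$ and $\Ed(\zeta_{a^\star}) > x+\eps$.} Each of the $\lceil k/2 \rceil$ other arms of $J$ has $\Ed(\zeta_a) > \mu_a + \eps$. By~\eqref{eq:omega}, $C \geq \sqrt{K}\,\omega(\eps)/2$.

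\emph{Case 3: $k > \sqrt{K}$ and $\Ed(\zeta_{a^\star}) \leq x+\eps$.} Each shielded arm costs at least $s_{a^\star}$. Thus
\[
C \geq c_{a^\star} + M_k\, s_{a^\star} \geq D_\alpha(\zeta_{a^\star},\nu) \geq \cL_\alpha^{\leq}(x+\eps,\nu)\,.
\]

Altogether, uniformly over $\cC_K(x,\nu)$,
\[
Z_K\, \cR(\unu) \geq \min\Bigl\{ K^{1/4} \omega(\eps),\ \sqrt{K}\,\omega(\eps)/2,\ \cL_\alpha^{\leq}(x+\eps,\nu) \Bigr\}\,.
\]
The limit inferior of $K \inf \cR$ is therefore at least $\cL_\alpha^{\leq}(x+\eps,\nu)$.

It remains to let $\alpha_i \uparrow 1$ and $\eps_i \downarrow 0$. The values $\cL_{\alpha_i}^{\leq}(x+\eps_i,\nu)$ increase to a limit $\ell$, which we may assume finite. By compactness, they are attained at distributions $\zeta_i$, and a subsequence converges to some $\zeta \in \cD$ with $\Ed(\zeta) \leq x$. For each $\beta < 1$, monotonicity in the order and lower semi-continuity give $D_\beta(\zeta,\nu) \leq \ell$. Letting $\beta \uparrow 1$ shows that $\ell \geq \KL(\zeta,\nu) \geq \Lle(x,\nu)$. \qed

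\section{The moment model: proof of Theorem~\ref{th:moment}}
\label{app:moment}

Fix a real number $r < \min\bigl\{ \Lle(x,\nu), \ln(B/m_p(\nu)) \bigr\}$. In particular, $\int f\,\d\nu \leq \e^{-r}$.

\paragraph{Step 1: duality.}
Let $V(x',b) = \inf\bigl\{ \KL(\zeta,\nu) : \Ed(\zeta) \leq x',\ \int f\,\d\zeta \leq b \bigr\}$. This function is non-negative, convex, non-increasing in each variable, and finite at $(\Ed(\nu),1)$. It is lower semi-continuous, because the moment classes are compact and both $\KL$ and $\int f\,\d\zeta$ are lower semi-continuous. So $V$ is the supremum of its affine minorants, and these have non-positive slopes. As $r < V(x,1)$, there are $\theta,\beta \geq 0$ such that $V(x',b) \geq r + \theta(x-x') + \beta(1-b)$ everywhere. With
\[
\psi(y) = \theta\,(x-y) + \beta\bigl( 1-f(y) \bigr)\,,
\]
this gives $\KL(\zeta,\nu) \geq r + \int \psi\,\d\zeta$ whenever $\int f\,\d\zeta < +\infty$. We take $\d\zeta$ proportional to $\e^{\psi} \mathbf{1}_{[-A,A]}\,\d\nu$ and let $A \to +\infty$. This yields $\int \e^\psi\,\d\nu \leq \e^{-r}$.

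\paragraph{Step 2: a deterministic inequality.}
Let $u_i = 1-\hat\lambda+\hat\lambda f(X_i)$. Comparing $\hat\lambda$ with $0$ gives $\prod_i u_i \geq 1$, so all $u_i$ are positive. If $\hat\lambda < 1$, its optimality gives $\sum_i (f(X_i)-1)/u_i \leq 0$, with equality when $\hat\lambda > 0$. Therefore
\[
\sum_i \frac{1}{u_i} = n - \hat\lambda \sum_i \frac{f(X_i)-1}{u_i} = n \qquad \mbox{and} \qquad \sum_i \frac{f(X_i)}{u_i} \leq n\,.
\]
On the event $\{\tilde\mu_n \leq x\}$, it follows that $(1-\hat\lambda) \sum_i \psi(X_i)/u_i \geq 0$. This last inequality is also true when $\hat\lambda = 1$. Define
\[
W(\lambda) = \prod_{i=1}^n \Bigl( (1-\lambda)\,\e^{\psi(X_i)} + \lambda f(X_i) \Bigr)\,.
\]
The weights $(1-\hat\lambda)/u_i$ and $\hat\lambda f(X_i)/u_i$ sum to~$1$. By Jensen's inequality, the $i$-th factor of $W(\hat\lambda)$ is at least $u_i \exp\bigl( (1-\hat\lambda)\,\psi(X_i)/u_i \bigr)$. Hence $W(\hat\lambda) \geq 1$ on $\{\tilde\mu_n \leq x\}$.

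\paragraph{Step 3: mixing over $\lambda$.}
The polynomial $W$ is a non-negative combination of the functions $\lambda^j (1-\lambda)^{n-j}$. Each of them is at most $1/\binom{n}{j}$ on $[0,1]$, which is $n+1$ times its integral. So $W(\hat\lambda) \leq (n+1) \int_0^1 W$. By Step~1, $\E[W(\lambda)] \leq \e^{-nr}$ for every $\lambda$. Markov's inequality gives $\P_\nu(\tilde\mu_n \leq x) \leq (n+1)\,\e^{-nr}$, and we let $r$ increase. The model and the estimator are symmetric under $y \mapsto -y$, which gives the bound on upper deviations.

\paragraph{Step 4: from one arm to the strategy.}
Fix $k$, write $n = n_k$, and let $a \ne a^\star$ satisfy $\cL(\nu_a,\nu^\star) \geq \cL^{(k)}$. Let $U$ and $U'$ be the estimates computed from the first $n$ rewards of $a^\star$ and $a$. Set $F(y) = \P(U \leq y)$ and $G(y) = \P(U' \geq y)$. The first part of the theorem gives, for all $y$,
\[
F(y)\,G(y) \leq t = (n+1)^2\, \e^{-n R_k}.
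\]
On $\{U \leq U'\}$, we thus have $F(U)\,G(U') \leq F(U)\,G(U) \leq t$. The variables $F(U)$ and $G(U')$ are independent and stochastically larger than uniform variables. For $t \leq 1$, their product is therefore at most $t$ with probability at most $t\,(1+\ln(1/t))$. In all cases, $\P(U \leq U') \leq t\,(1+nR_k)$.

If $a^\star$ is rejected when $k$ arms remain, then one of the other $k-1$ arms is such an arm $a$, and $U \leq U'$ holds for it. A union bound over $k$ and $a$ concludes the proof. \qed

\end{document}
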